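\documentclass[12pt, reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[left=3.5cm, right=3.5cm, top=3.2cm, bottom=3.2cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\title[An elementary proof of the representation of cones]{An elementary proof of the representation theorem for cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\noindent
Leonetti and Principi proved that every cone $C$ with $0\in C$ in a real locally convex Hausdorff space $X$ has the form
$$
C=\{x \in X: \forall K \in \mathscr{K}, \exists f \in K, \,\, f(x) \ge 0\}
$$
for some family $\mathscr{K}$ of subsets of the dual $X^\prime$, and they determined all such families. We prove both statements using only that $X^\prime$ separates the points of $X$: an explicit combination of two functionals takes the place of the separating hyperplane theorem.

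The same formula leads to a short proof of their characterization of closed cones in Banach spaces by weak$^\star$ compact convex sets. This proof works in every real locally convex Hausdorff space, provided that the sets are also required to be equicontinuous.
\end{abstract}
\maketitle
\thispagestyle{empty}

\section{Introduction}\label{sec:intro}

Dual descriptions of cones lie behind many utility representations. A preference over lotteries which satisfies the independence axiom is encoded by a cone, an idea going back to Aumann \cite{Aumann}, and the functionals describing that cone become utility functions, see e.g. \cite{DMO}. A closed convex cone is an intersection of half-spaces. Without transitivity and continuity, however, the cone need not be convex or closed, and one is led to intersections of \emph{unions} of half-spaces. Hara, Ok, and Riella \cite[Theorem 1]{HOR} obtained such a representation for preferences over lotteries, cf. also \cite{NO}. Leonetti and Principi \cite[Theorems 2.2 and 2.5]{LP} then established it for every cone containing $0$ in a real locally convex Hausdorff space, together with a uniqueness statement.\footnote{All numbering and all comparisons refer to the arXiv version of \cite{LP}.}

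The aim of this note is to give a simpler proof of the latter result, see Theorems \ref{thm:representation} and \ref{thm:uniqueness} in Section \ref{sec:main}. Given $x$ in the cone and $z$ outside it, one has to find a functional which is negative at $z$ and nonnegative at $x$. Take any $e$ with $e(z)=-1$. If $e$ does not work, rescale $x$ so that $e(x)=-1$ and take any $g$ with $g(x-z)=1$. Then
$$
g+g(x)\,e
$$
works. No topology, convexity, or choice of basis is involved.

In \cite{LP}, the functional is obtained by applying the strong separating hyperplane theorem, in the weak topology, to $z$ and the closed ray through $x$, and then examining signs. It can also be extracted from \cite[Lemma 3.3]{LP}, whose proof distinguishes cases of linear dependence and interpolates by the Hahn--Banach theorem. Its existence is classical, being the case of one inequality in Farkas' lemma. Our device of correcting a functional by a multiple of another is classical too: it is the elimination step in the algebraic proofs of that lemma, see Gale \cite{Gale} and Bartl \cite{Bartl}. The contribution here is the observation that a single such step proves the representation theorem, and that it is explicit enough to handle closed cones as well. Our uniqueness argument is a condensed form of the one in \cite{LP}.

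In Section \ref{sec:closed} we restrict $g$ to a dual ball. This gives the characterization of closed cones in Banach spaces \cite[Theorem 3.14]{LP} and, with equicontinuous sets, its analogue in locally convex Hausdorff spaces (Theorem \ref{thm:closed}). The other refinements in \cite[Section 3]{LP} are not treated here. In Section \ref{sec:appl} we recall how the representation of reflexive relations satisfying independence follows (Corollary \ref{cor:preferences}).

\section{Main Results}\label{sec:main}

Let $X$ and $Y$ be real vector spaces with a bilinear map $\langle\cdot,\cdot\rangle: X\times Y\to\mathbf{R}$. We assume throughout that $Y$ separates the points of $X$. After scaling, this reads
\begin{equation}\label{eq:points}
\forall v\in X\setminus\{0\},\ \exists y\in Y,\quad \langle v,y\rangle=1.
\end{equation}
Condition \eqref{eq:points} is part of the definition of a dual pair, which is the setting of \cite{LP}. In particular, it holds when $X$ is a locally convex Hausdorff space and $Y=X^\prime$, see \cite[Corollary to Theorem 3.4]{Rudin}.

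We keep the terminology of \cite{LP}. A \emph{cone} is a nonempty subset of $X$ which is stable under multiplication by positive scalars, and it is \emph{pointed} if it contains $0$.

\begin{defi}
A family $\mathscr{K}$ of subsets of $Y$ \emph{represents} the set
$$
C_{\mathscr{K}}:=\{x \in X: \forall K \in \mathscr{K}, \exists y \in K, \,\, \langle x,y\rangle \ge 0\}.
$$
\end{defi}

For $z\in X$ and a pointed cone $C\subseteq X$, put
$$
G_z:=\{y\in Y:\langle z,y\rangle<0\}
\quad\text{ and }\quad
\mathscr{K}(C):=\{G_z: z\in X\setminus C\}.
$$
If $C\neq X$, then $\mathscr{K}(C)$ is a nonempty family of nonempty sets, by \eqref{eq:points}. If $C=X$, it is the empty family, which represents $X$ vacuously and replaces the conventional symbol $\{\emptyset\}$ of \cite{LP}. The space $X$ is also represented by the nonempty family $\{\{0\}\}$.

We begin with existence.

\begin{thm}\label{thm:representation}
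For every pointed cone $C\subseteq X$, the family $\mathscr{K}(C)$ represents $C$.
\end{thm}
\begin{proof}
If $z\notin C$, then $G_z\in\mathscr{K}(C)$ and all its elements are negative at $z$, so $z\notin C_{\mathscr{K}(C)}$. It remains to find, for $x\in C$ and $z\notin C$, some $y\in Y$ with
$$
\langle z,y\rangle<0\le\langle x,y\rangle.
$$

Since $z\neq 0$, by \eqref{eq:points} there is $e\in Y$ with $\langle z,e\rangle=-1$. If $\langle x,e\rangle\ge 0$, take $y:=e$. Otherwise, replacing $x$ with a positive multiple, we may assume that $\langle x,e\rangle=-1$. We still have $x\in C$, so $x\neq z$, and by \eqref{eq:points} there is $g\in Y$ with $\langle x-z,g\rangle=1$. Then
\begin{equation}\label{eq:formula}
y:=g+\langle x,g\rangle\, e
\end{equation}
satisfies $\langle x,y\rangle=0$ and $\langle z,y\rangle=\langle z,g\rangle-\langle x,g\rangle=-1$.
\end{proof}

To state uniqueness, associate with each family $\mathscr{K}$ of subsets of $Y$ the family
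$$
\widehat{\mathscr{K}}:=\{G_x: x\in X \text{ and } K\subseteq G_x \text{ for some }K\in\mathscr{K}\}.
$$

\begin{thm}\label{thm:uniqueness}
A family $\mathscr{K}$ represents a pointed cone $C\subseteq X$ if and only if $\widehat{\mathscr{K}}=\mathscr{K}(C)$.
\end{thm}
\begin{proof}
By definition, $x\notin C_{\mathscr{K}}$ means that $G_x$ contains a member of $\mathscr{K}$. Hence $\widehat{\mathscr{K}}=\{G_x: x\notin C_{\mathscr{K}}\}$, which proves the \textsc{Only If} part.

Moreover, $G_x$ contains a member of $\mathscr{K}$ exactly when it contains a member of $\widehat{\mathscr{K}}$, so $C_{\mathscr{K}}=C_{\widehat{\mathscr{K}}}$. If $\widehat{\mathscr{K}}=\mathscr{K}(C)$, this set equals $C$ by Theorem \ref{thm:representation}.
\end{proof}

This completes the proof of the main result of \cite{LP}.

\begin{rmk}
The only input, condition \eqref{eq:points}, is necessary already for $C=\{0\}$. Indeed, if $\mathscr{K}$ represents $\{0\}$, then its members are nonempty and each $G_v$ with $v\neq0$ contains one of them, which gives \eqref{eq:points}.
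\end{rmk}

\begin{rmk}
Both proofs remain valid, word for word, over any ordered field. The separating hyperplane theorem does not: no nonzero $\mathbf{Q}$-linear map $\mathbf{Q}^2\to\mathbf{Q}$ is bounded below on the proper closed convex cone $\{(s,t)\in\mathbf{Q}^2: t\ge\sqrt{2}\,s\}$.
\end{rmk}

\section{Characterization of closed cones}\label{sec:closed}

In this section $X$ is a real locally convex Hausdorff space and $Y=X^\prime$. Closedness and equicontinuity refer to the given topology of $X$, and compactness refers to $\sigma(Y,X)$. We use three textbook facts. In the first two, $p$ is a continuous seminorm on $X$ and
$$
B_p:=\{g\in Y:\forall v\in X,\,\,|\langle v,g\rangle|\le p(v)\}.
$$
\begin{enumerate}[label={\rm (\alph{*})}]
\item \label{fact:HB} For each $v\in X$ there is $g\in B_p$ with $\langle v,g\rangle=p(v)$ (Hahn--Banach, \cite[Theorem 3.3]{Rudin}).
\item \label{fact:BA} The convex set $B_p$ is compact (Banach--Alaoglu, \cite[Theorem 3.15]{Rudin}).
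\item \label{fact:BS} If $X$ is a Banach space, every pointwise bounded subset of $Y$ is equicontinuous (Banach--Steinhaus, \cite[Theorem 2.6]{Rudin}).
\end{enumerate}

If $C$ is closed and $z\notin C$ is fixed, the differences $x-z$ with $x\in C$ stay away from $0$. Hence the functionals $g$ in \eqref{eq:formula} can all be taken from one set $B_p$, and we obtain the following.

\begin{thm}\label{thm:closed}
For a subset $C$ of a real locally convex Hausdorff space $X$, these conditions are equivalent\textup{:}
\begin{enumerate}[label={\rm (\roman{*})}]
\item \label{item:1} $C$ is a closed cone\textup{;}
\item \label{item:2} some nonempty family of nonempty equicontinuous compact convex subsets of $Y$ represents $C$\textup{;}
\item \label{item:3} some nonempty family of nonempty equicontinuous compact subsets of $Y$ represents $C$.
\end{enumerate}
If $X$ is a Banach space, equicontinuity can be omitted from \ref{item:2} and \ref{item:3}.
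\end{thm}
\begin{proof}
\ref{item:1} $\implies$ \ref{item:2}. A closed cone is pointed, and we may assume $C\neq X$ because $\{\{0\}\}$ represents $X$. For each $z\notin C$, choose $e\in Y$ with $\langle z,e\rangle=-1$ and a continuous seminorm $p$ with $p(x-z)\ge 1$ for all $x\in C$. Define
$$
K_z:=\{g+(1+\langle z,g\rangle)\,e: g\in B_p\}.
$$
This is the image of $B_p$ under a continuous affine map, so it is compact and convex by \ref{fact:BA}. It is equicontinuous, because its elements are dominated by the continuous seminorm $p+(1+p(z))\,|\langle\cdot,e\rangle|$. Taking $g=0$ shows that $e\in K_z$.

All elements of $K_z$ take the value $-1$ at $z$. Thus $\{K_z: z\notin C\}$ represents $C$ once we find, for $x\in C$ and $z\notin C$, an element of $K_z$ which is nonnegative at $x$. As before, either $e$ works or we may assume $\langle x,e\rangle=-1$. Since $p(x-z)\ge1$, fact \ref{fact:HB} gives, after scaling, some $g\in B_p$ with $\langle x-z,g\rangle=1$. Then $\langle x,g\rangle=1+\langle z,g\rangle$. Hence the functional \eqref{eq:formula}, which vanishes at $x$, belongs to $K_z$.

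\medskip

\ref{item:2} $\implies$ \ref{item:3}. Use the same family.

\medskip

\ref{item:3} $\implies$ \ref{item:1}. Any family of nonempty sets represents a pointed cone. If $z\notin C$, some member $K$ of the family lies in $G_z$. By compactness, there is $\varepsilon>0$ with $\langle z,y\rangle\le-\varepsilon$ for all $y\in K$. By equicontinuity, there is a neighborhood $V$ of $0$ with $\langle v,y\rangle<\varepsilon$ for all $v\in V$ and $y\in K$. Therefore $z+V$ is disjoint from $C$, so $C$ is closed.

\medskip

The last assertion follows from \ref{fact:BS}, as compact subsets of $Y$ are pointwise bounded.
\end{proof}

\begin{rmk}
The proof of the Banach case in \cite{LP} passes through a dual description of interiors of closed convex cones and a representation of open convex cones, and it invokes the Krein--\v{S}mulian theorem to obtain convex sets. The explicit sets $K_z$ make these three steps unnecessary.
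\end{rmk}

\section{Applications in Decision Theory}\label{sec:appl}

We return to the setting of Section \ref{sec:main}. A relation $\mathcal{R}$ on a convex set $S\subseteq X$ satisfies the \emph{independence axiom} if, for all $a,b,c\in S$ and $\alpha\in(0,1)$,
$$
(a,b) \in \mathcal{R}
\,\,\Longleftrightarrow \,\,
(\alpha a+(1-\alpha)c,\alpha b+(1-\alpha)c) \in \mathcal{R}.
$$
The passage from such relations to cones is standard, see \cite{Aumann, DMO} and \cite[Example 4.1]{LP}. We include it to show that it, too, is purely algebraic.

\begin{cor}\label{cor:preferences}
A relation $\mathcal{R}$ on a nonempty convex set $S\subseteq X$ is reflexive and satisfies the independence axiom if and only if there is a nonempty family $\mathscr{K}$ of nonempty subsets of $Y$ such that, for all $a,b\in S$,
$$
(a,b)\in\mathcal{R}
\,\,\Longleftrightarrow\,\,
\forall K\in\mathscr{K},\exists y\in K,\,\,\langle a,y\rangle\ge\langle b,y\rangle.
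$$
\end{cor}
\begin{proof}
\textsc{If part.} The condition on the right holds when $a=b$, and it depends only on $a-b$ up to a positive factor.

\medskip

\textsc{Only If part.} By reflexivity, $C:=\{\lambda(c-d):\lambda>0,\ (c,d)\in\mathcal{R}\}$ is a pointed cone. In view of Theorem \ref{thm:representation} (or of the family $\{\{0\}\}$, if $C=X$), it suffices to show that $(a,b)\in\mathcal{R}$ whenever $a,b\in S$ and $a-b\in C$. Write $a-b=\lambda(c-d)$ with $\lambda>0$ and $(c,d)\in\mathcal{R}$, and set $\alpha:=1/(1+\lambda)$. Then
$$
(\alpha a+(1-\alpha)d,\ \alpha b+(1-\alpha)d)=((1-\alpha)c+\alpha b,\ (1-\alpha)d+\alpha b).
$$
By independence, the pair on the right lies in $\mathcal{R}$. Applying independence to the pair on the left gives $(a,b)\in\mathcal{R}$.
\end{proof}

For instance, let $Z$ be a metric space, let $X$ be the space of finite signed Borel measures on $Z$, and let $Y=\mathrm{C}_b(Z)$, paired with $X$ by integration. Condition \eqref{eq:points} follows from the Jordan decomposition and the fact that a finite Borel measure on $Z$ is determined by the integrals of bounded continuous functions, see \cite[Theorem 1.2]{Billingsley}. Taking for $S$ the set of probability measures, we recover \cite[Theorem 1]{HOR}. Passing to $X^\Omega$, $Y^\Omega$, and $S^\Omega$ for a nonempty finite set $\Omega$, with the pairing summed over $\Omega$, we recover the version for Anscombe--Aumann acts in \cite[Corollary 4.4]{LP}.

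\end{document}
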